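# Scales of corroboration in inductive learning

Claude

*Autonomous unpublished manuscript*

**Abstract**

A learner with corroboration, in the sense of Watson, conjectures the hypothesis which the data have corroborated most strongly. The degrees of corroboration may come from any recursive partial order, which we call the *scale*. We ask how the choice of scale affects what can be learned, and characterise all inclusions between the resulting identification types.

A scale suffices for all learning in the limit exactly when it contains a recursive infinite ascending sequence. Among the remaining scales, $R$ is at least as powerful as $S$ exactly when some strictly increasing map from $S$ to $R$ is recursively approximable from below. The weakest type is conservative learning, and every countable partial order embeds among the types above it. We also determine how much Popper's principle that corroborability follows falsifiability can cost. There is a class which needs one positive degree without the principle, and a recursive infinite ascending sequence of degrees with it.

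**Keywords:** Degree of Corroboration; Inductive Inference; Recursive Partial Orders.

## 1 Introduction

Watson [Wa99] adapted Popper's *degree of corroboration* [Po34] to the learning of indexed families from text. One of his departures from Popper was to replace the real numbers by an arbitrary decidable partial order. His characterisation of learning in the limit uses all the natural numbers as degrees, while that of conservative learning uses only $-1$, $0$ and $1$. This suggests a question which does not appear to have been asked. *Which degrees does a learner need, and when is one scale of degrees as good as another?*

Our main result, Theorem 2, answers this for every pair of scales. In particular it shows that the freedom to use partial orders matters: some of them yield identification types which no linear order yields.

Sections 2 and 3 contain the definitions, and Section 4 the main theorem. In Section 5 we examine the desideratum which ties corroborability to falsifiability. Section 6 gives examples, Section 7 discusses related work, and Section 8 concludes.

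## 2 Preliminaries

A *language* is a non-empty subset of $\mathbb N$. Tuples and finite sets are coded as numbers in the usual way. A *text* for $L$ is an infinite sequence $t$ whose range is $L$, and $t_n$ is its initial segment of length $n+1$. A finite sequence $\sigma$ has length $|\sigma|$ and range $\sigma^+$. It *refutes* $L$ if $\sigma^+\not\subseteq L$.

An *indexing* of a class $\mathcal C$ is a list $H_0,H_1,\dots$ of exactly the members of $\mathcal C$ for which the relation $x\in H_i$ is decidable. All our classes have indexings. We write $\mathcal C\in LIM$ if, for some indexing, some machine converges on every text for every $L\in\mathcal C$ to an index of $L$ [Go67]. We write $\mathcal C\in CONSERV$ if some such machine abandons only refuted hypotheses.

A *tell-tale* for $L\in\mathcal C$ is a finite $T\subseteq L$ such that no $L'\in\mathcal C$ satisfies $T\subseteq L'\subsetneq L$. We use two known results, due to Angluin [An80] and to Lange and Zeugmann; see [ZL95, LZZ08].

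**Fact 1** *Let $H_0,H_1,\dots$ be any indexing of $\mathcal C$. Then $\mathcal C\in LIM$ iff the $H_i$ have tell-tales $T_i$ which are r.e. uniformly in $i$.*

**Fact 2** *$\mathcal C\in CONSERV$ iff, for some indexing, a complete list of a tell-tale for $H_i$ can be computed from $i$.*

Call $j$ a *least index* if $H_k\ne H_j$ for all $k<j$. The least indices form an r.e. set, because we can search for points of difference. Listing them gives a one-one indexing of any infinite class.

## 3 Scales of Corroboration

### 3.1 The Desiderata

**Definition 1** *A* scale *is a non-empty recursive set $S$ of positive integers with a recursive partial order $\preceq$. We adjoin two degrees $-1\prec 0$ below all members of $S$.*

The symbol $\le$ always refers to the usual order of numbers. We write $\mathbf k$ for the chain with $k$ elements, $\omega$ for the positive integers in their usual order, and $\omega^*$ for the reverse of $\omega$. The desiderata below are numbered as in [Wa99, Definition 11].

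**Definition 2 (Wa99)** *Fix an indexing, and let $c(i,\sigma)$ be a recursive function with values in $S\cup\{-1,0\}$. Put $V_i=\{c(i,\sigma)\mid\sigma^+\subseteq H_i\}$. Then $c$ is a* corroboration function on $S$ *if the following hold.*

1. *$c(i,\sigma)=-1$ iff $\sigma$ refutes $H_i$.*
2. *$c(i,\sigma)\succeq0$ iff $\sigma$ does not refute $H_i$.*
3. *$c(i,\sigma)=0$ if $\sigma$ is empty.*
4. *There is a text $t$ for $H_i$ such that each member of $V_i$ is $\preceq c(i,t_n)$ for some $n$.*
5. *If $H_i\subseteq H_j$, then each member of $V_j$ is $\preceq$ some member of $V_i$.*
6. *If $\tau$ extends $\sigma$ and does not refute $H_i$, then $c(i,\sigma)\preceq c(i,\tau)$.*

*If 4 and 5 are not required, we call $c$ a* weak *corroboration function.*

Two points of interpretation should be stated. First, Watson expresses 4 and 5 through the *corroborability* of $H_i$, the greatest limit of $c(i,t_n)$ over its texts. Such limits need not lie in the scale, and in his proofs they are often infinite. We therefore compare limits by cofinality. When $V_i$ has a greatest element, that element is the corroborability.

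Second, his version of 3 also gives degree $0$ to data which refute no hypothesis at all. This would prevent the least member of a class from ever being conjectured, so we omit the clause, as his constructions do. For a class without a least member it can always be restored: find an element of $H_i$ which refutes some hypothesis, and withhold positive degrees from $i$ until that element appears.

**Definition 3** *An index $i$* wins *on $\sigma$ if*

- *$c(i,\sigma)\succ0$,*
- *$c(j,\sigma)\prec c(i,\sigma)$ for all $j<i$, and*
- *no $j$ satisfies $c(j,\sigma)\succ c(i,\sigma)$.*

*The function $c$ is* limiting *if, for each text $t$ for each $L\in\mathcal C$, some index of $L$ wins on almost all $t_n$.*

*$COR(S)$ is the collection of classes which, under some indexing, have a limiting corroboration function on $S$. The collection $WCOR(S)$ is defined in the same way with weak functions.*

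This is Watson's limiting condition, together with the positivity which his learners require. His *canonical learner* considers the indices $i\le|\sigma|$ and outputs the least one whose degree is positive and maximal among them, if there is one. It converges to the winner, so
$$COR(S)\subseteq WCOR(S)\subseteq LIM.$$

A finite class belongs to every $COR(S)$. List its members with subsets first, and give all unrefuted hypotheses the same positive degree on non-empty data. From now on classes are infinite.

### 3.2 Ascending Scales

**Definition 4** *A scale is* ascending *if it contains a recursive sequence $a_0\prec a_1\prec\cdots$.*

**Lemma 1 (Wa99)** *If $S$ is ascending then $COR(S)=LIM$.*

**Proof**

Let $\mathcal M$ learn $\mathcal C$. For non-empty $\sigma$ not refuting $H_i$, let $c(i,\sigma)$ be $a_{|\sigma|+1}$ if $\mathcal M(\sigma)=i$, and $a_{|\sigma|}$ otherwise. On every text for $H_i$ these values are non-decreasing and cofinal in the sequence, which gives desiderata 4 to 6. The final conjecture of $\mathcal M$ eventually wins. □

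**Lemma 2** *Let $V$ be a non-empty r.e. set of degrees.*

*(a) If the scale is not ascending and any two members of $V$ have an upper bound in $V$, then $V$ has a greatest element.*

*(b) If $V$ has a greatest element, then from an enumeration of $V$ we can compute a non-decreasing sequence in $V$ which is eventually equal to it.*

**Proof**

(a) Otherwise, for each $a\in V$ there is $b\in V$ with $b\not\preceq a$. An upper bound of $a$ and $b$ lies strictly above $a$. Repeated search then gives a recursive ascending sequence.

(b) Keep the first element enumerated, and replace the element kept whenever a strictly greater one appears. □

## 4 Characterising the Power of a Scale

### 4.1 Gradings

We first describe $COR(S)$ without reference to texts or to the breaking of ties.

**Definition 5** *An $S$-grading of a one-one indexing is an r.e. set $\Gamma$ of triples $(i,D,a)$, with $D$ a finite subset of $H_i$ and $a\in S$, such that:*

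- *(G1) for each $i$ there is a greatest $a$ occurring in a triple $(i,D,a)\in\Gamma$; we call it $v(H_i)$;*
- *(G2) if $H_i\subseteq H_j$ then $v(H_i)\succeq v(H_j)$;*
- *(G3) if $(j,D,a)\in\Gamma$ and $D\subseteq H_i\subsetneq H_j$ then $v(H_i)\succ a$.*

Thus $D$ is allowed to fail as a tell-tale, provided that each language on which it fails has a higher grade.

**Theorem 1** *Let $S$ not be ascending. Then $\mathcal C\in COR(S)$ iff $\mathcal C\in LIM$ and some one-one indexing of $\mathcal C$ has an $S$-grading. The implication $\Leftarrow$ holds for every scale.*

**Proof**

($\Leftarrow$) Take tell-tales $T_k$ from Fact 1. For $k<j$, search simultaneously for an element of $H_j\setminus H_k$ and an element of $T_k\setminus H_j$, stopping at the first success. One of these exists, since otherwise $T_k\subseteq H_j\subsetneq H_k$. Let $W_j$ consist of the elements of the first kind found for the various $k<j$. This is a finite subset of $H_j$, computable from $j$, and
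$$k<j\ \text{ and }\ T_k\subseteq H_j\quad\Longrightarrow\quad W_j\not\subseteq H_k.\tag{1}$$

By Lemma 2(b) we can compute triples $(j,D_{j,s},a_{j,s})\in\Gamma$ such that $a_{j,s}$ is non-decreasing in $s$ and eventually equals $v(H_j)$. If $\sigma$ refutes $H_j$, put $c(j,\sigma)=-1$. Otherwise put $c(j,\sigma)=a_{j,s}$ for the largest $s<|\sigma|$ with $W_j\cup D_{j,s}\subseteq\sigma^+$, and $c(j,\sigma)=0$ if there is no such $s$.

*$c$ is a corroboration function:* it is recursive, and desiderata 1, 2, 3 and 6 are immediate. The greatest member of $V_j$ is $v(H_j)$, and it is reached on every text for $H_j$. This gives 4, and with (G2) it gives 5.

*$c$ is limiting:* let $t$ be a text for $H_i$. Take any $n$ so large that $c(i,t_n)=v(H_i)$, that $T_i\subseteq t_n^+$, and that $t_n$ refutes each $H_j$ with $j<i$ and $H_i\not\subseteq H_j$.

Suppose $j\ne i$ has a positive degree $a_{j,s}$ on $t_n$. Then $T_i\subseteq H_j$ and $W_j\subseteq H_i$, so $j<i$ by (1). Hence $D_{j,s}\subseteq H_i\subsetneq H_j$, and (G3) gives $a_{j,s}\prec v(H_i)$. So $i$ wins on $t_n$.

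($\Rightarrow$) Let $c$ be a limiting corroboration function on $S$. We already know that $\mathcal C\in LIM$. By desiderata 4 and 6 and Lemma 2(a), each $V_j$ has a greatest element. By 5 this element depends only on the language, so we may call it $v(H_j)$, and (G2) holds. It is positive because some index of $H_j$ wins.

For each least index $j$ and each $k<j$, find a point at which $H_k$ and $H_j$ differ. Let $E_j$ consist of those points found which lie in $H_j$. Put
$$\Gamma=\{(j,\ \sigma^+\cup E_j,\ c(j,\sigma))\mid j\text{ is a least index and }c(j,\sigma)\succ0\}.$$
This set is r.e. and satisfies (G1).

For (G3), suppose $L\in\mathcal C$ and $\sigma^+\cup E_j\subseteq L\subsetneq H_j$. If $L$ had an index $k<j$, the point found for $k$ would lie in $E_j\setminus L$. So every index of $L$ exceeds $j$. Extend $\sigma$ to a text $t$ for $L$, with eventual winner $i$. Since $i>j$ and $t$ never refutes $H_j$, for large $n$ we have
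$$v(L)\succeq c(i,t_n)\succ c(j,t_n)\succeq c(j,\sigma).$$
Renumbering the least indices gives the required indexing and grading. □

**Corollary 1** $COR(\mathbf 1)=CONSERV$.

**Proof**

A $\mathbf 1$-grading is just an r.e. list of tell-tales, with at least one for each index. Apply Theorem 1 and Fact 2, passing to least indices where necessary. □

### 4.2 Comparing Two Scales

**Definition 6** *We write $S\sqsubseteq R$ if there is a map $f:S\to R$ such that*

- *$a\prec b$ implies $f(a)\prec f(b)$, and*
- *there is a recursive function $(a,s)\mapsto f_s(a)\in R$ with $f_0(a)\preceq f_1(a)\preceq\cdots$ and $f_s(a)=f(a)$ for almost all $s$.*

**Theorem 2** *For any scales $S$ and $R$, $COR(S)\subseteq COR(R)$ iff $R$ is ascending or $S\sqsubseteq R$.*

**Proof**

By Lemma 1 we may assume that $R$ is not ascending.

($\Leftarrow$) Let $f$ witness $S\sqsubseteq R$.

*$S$ is not ascending:* suppose $a_0\prec a_1\prec\cdots$ were recursive. Put $u_0=f_0(a_0)$. Given $u_k\preceq f(a_k)\prec f(a_{k+1})$, search for $s$ with $f_s(a_{k+1})\succ u_k$, and call this value $u_{k+1}$. The $u_k$ would make $R$ ascending.

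So by Theorem 1 any $\mathcal C\in COR(S)$ has an $S$-grading $\Gamma$. The set
$$\{(i,D,f_s(a))\mid(i,D,a)\in\Gamma,\ s\in\mathbb N\}$$
is an $R$-grading, with greatest values $f(v(H_i))$. Hence $\mathcal C\in COR(R)$.

($\Rightarrow$) We construct $\mathcal C\in COR(S)$ such that any $R$-grading of $\mathcal C$ yields a witness to $S\sqsubseteq R$. The class contains languages $A_a$, for $a\in S$, which shrink as $a$ rises. Whenever a proposed grading raises the value of $A_a$, we insert languages between $A_a$ and every $A_b$ with $b\succ a$. These force the value of $A_b$ to be higher still.

*The languages.* Our languages consist of triples $(e,d,m)$ with $d\in S$ and $e,m\in\mathbb N$. Each lies within one *block*, given by a fixed $e$. We describe block $e$ and suppress $e$ from the notation. *Column* $d$ is the set of pairs $(d,m)$. For $a\prec b$ in $S$ and integers $n\ge a$, let
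$$U_a=\{(d,m)\mid d\succeq a\},\qquad A_a=U_a\setminus\{(a,0)\},$$
$$A_a[n]=\{(d,m)\in A_a\mid d\le n,\ m\le n\},\qquad B_{a,b,n}=A_a[n]\cup U_b.$$
Then
$$A_b\subseteq B_{a,b,n}\subseteq A_a\qquad\text{and}\qquad(a,n+1)\in A_a\setminus B_{a,b,n}.\tag{2}$$

For $X=A_a$ or $X=B_{a,b,n}$, the element $a$ is the unique $d$ with $(d,1)\in X$ and $(d,0)\notin X$. We call it the *root* of $X$.

For $X=A_b$ or $X=B_{a,b,n}$, the columns in which $X$ is infinite are exactly those with $d\succeq b$. We call $b$ the *base* of $X$. We have $X=A_b\cup F_X$, where $F_X=\emptyset$ in the first case and $F_X=A_a[n]\cup\{(b,0)\}$ in the second.

*The construction.* Regard $e$ as a pair of programs, one intended to decide membership in an indexing $G_0,G_1,\dots$ and the other to enumerate an $R$-grading $\Gamma$. For each $a\in S$, enumerate a set $N_a$ as follows.

1. Search, by dovetailing, for $j$ with $(a,1)\in G_j$ and $(a,0)\notin G_j$. Call it $j_a$.
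2. Enumerate $\Gamma$. *Accept* the first triple $(j_a,D,u)$ with $u\in R$. Afterwards accept each such triple whose value $u$ lies strictly above the last value accepted.
3. On accepting $(j_a,D,u)$, choose $n\ge a$ with $D\cap A_a\subseteq A_a[n]$. Test whether $(a,n+1)\in G_{j_a}$, and if so put $n$ into $N_a$. Then resume step 2.

For unsuitable $e$ the procedure may get stuck. In every case $N_a$ is finite, since otherwise the accepted values would make $R$ ascending.

Let $\mathcal C$ contain, in each block, every $A_a$ and every $B_{a,b,n}$ with $b\succ a$ and $n\in N_a$. The admissible parameters form an infinite r.e. set, and different parameters give different languages. So $\mathcal C$ has a one-one indexing in which the parameters can be computed from the index. We identify languages with their indices in it.

*$\mathcal C$ has an $S$-grading:* take the triples $(X,F_X,b)$, where $b$ is the base of $X$. If $Y\subseteq X$, then the two lie in the same block, and comparing infinite columns shows that the base $b'$ of $Y$ satisfies $b'\succeq b$. If moreover $F_X\subseteq Y\subsetneq X$ then $b'\ne b$, since otherwise $X=A_b\cup F_X\subseteq Y$. This proves (G2) and (G3), and (G1) is trivial.

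*$\mathcal C\in LIM$:* let $X$ have base $b$. Put $Q=\{b\}\cup\{a\mid(a,1)\in F_X\}$ and
$$T_X=F_X\cup\{(b,1)\}\cup\{(b,n+1)\mid a\in Q,\ n\in N_a\}.$$
This is a finite subset of $X$, and it is r.e. uniformly in $X$.

Suppose $T_X\subseteq Y\subsetneq X$ with $Y\in\mathcal C$. As above, $Y$ has a base $b'\succ b$. Since $(b,1)\in Y$, we must have $Y=B_{a,b',n}$ with $a\preceq b$ and $n\in N_a$. Now $(a,1)\in Y\subseteq A_b\cup F_X$, so either $a=b$ or $(a,1)\in F_X$. Thus $a\in Q$, and $(b,n+1)\in T_X\setminus Y$, a contradiction. So $T_X$ is a tell-tale and Fact 1 applies.

*$S\sqsubseteq R$:* by Theorem 1 we have $\mathcal C\in COR(S)$, and hence $\mathcal C\in COR(R)$. By Theorem 1 again, some one-one indexing $G_0,G_1,\dots$ of $\mathcal C$ has an $R$-grading $\Gamma$, with greatest values $v$. Consider the block $e$ which codes them.

Step 1 succeeds because $A_a\in\mathcal C$. The language $G_{j_a}$ belongs to $\mathcal C$, lies in this block and has root $a$. It is not any $B_{a,b,n}$ with $n\in N_a$, because step 3 has verified that $(a,n+1)\in G_{j_a}$. Therefore $G_{j_a}=A_a$, and every test in step 3 succeeds.

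Put $f(a)=v(A_a)$. The accepted values increase to $f(a)$, uniformly in $a$, and so provide the approximation $f_s(a)$.

Finally let $a\prec b$. Let $(j_a,D,f(a))$ be the last triple accepted for $a$, and let $n$ be the number chosen for it. Then $B_{a,b,n}\in\mathcal C$ and $D\subseteq B_{a,b,n}\subsetneq A_a$. By (2), (G2) and (G3),
$$f(b)=v(A_b)\succeq v(B_{a,b,n})\succ f(a).$$
□

**Corollary 2** *$COR(R)=LIM$ iff $R$ is ascending.*

**Proof**

Take $S=\omega$ in Theorem 2. The first part of its proof shows that $\omega\sqsubseteq R$ is possible only for ascending $R$. □

**Corollary 3** *If the longest chains of $S$ have $k$ elements, where $k$ is finite, then $COR(S)=COR(\mathbf k)$. Moreover*
$$CONSERV=COR(\mathbf 1)\subsetneq COR(\mathbf 2)\subsetneq COR(\mathbf 3)\subsetneq\cdots.$$

**Proof**

Clearly $\mathbf k\sqsubseteq S$. For the converse, let $f(a)$ be the size of a longest chain with top element $a$. Searching for chains approximates $f$ from below. Finally, no map from $\mathbf{k+1}$ to $\mathbf k$ is strictly increasing. □

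Write $1+S$ for $S$ with a new least element.

**Corollary 4** *If $COR(S)\ne LIM$ then $COR(S)\subsetneq COR(1+S)\subsetneq LIM$.*

**Proof**

Neither scale is ascending, and $S\sqsubseteq1+S$. Suppose $f$ witnessed $1+S\sqsubseteq S$. The new element $u_0$ satisfies $u_0\prec f(u_0)$. Given $u_k\prec f(u_k)$, search for $s$ with $u_k\prec f_s(u_k)$ and put $u_{k+1}=f_s(u_k)$. Then $u_{k+1}\preceq f(u_k)\prec f(u_{k+1})$, so the process continues for ever and $S$ is ascending, a contradiction. □

**Corollary 5** *Every countable partial order embeds into the types $COR(S)$ ordered by inclusion, even if we use only scales of order type $\omega^*$.*

**Proof**

We use two classical facts (see [So87, Chapter VII]). There is a recursive partial order $\trianglelefteq$ on $\mathbb N$ into which every countable partial order embeds. There are also uniformly r.e. sets $X_0,X_1,\dots$, none of which is recursive in the join of the others.

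Define $S_p$ as follows. For each code $k=\langle n,x\rangle$ with $n\trianglelefteq p$, include $(k,0)$. If $x$ enters $X_n$ at stage $s$, include also the $s$ pairs $(k,r)$ with $s<r\le2s$. Order these pairs so that the lexicographically smaller pair is the higher. Then $S_p$ is a scale of order type $\omega^*$. If $p\trianglelefteq q$, the inclusion map shows $S_p\sqsubseteq S_q$.

Conversely let $f$ witness $S_p\sqsubseteq S_q$. Given $x$, choose $k'=\langle p,x'\rangle>\langle p,x\rangle$ and put $a=(k',0)$. If $x$ enters $X_p$ at stage $s$, then at least $s$ elements of $S_p$ lie above $a$. Hence at least $s$ elements of $S_q$ lie above $f(a)$, and so above $f_0(a)$.

The number of elements of $S_q$ above $f_0(a)$ can be computed from the join of the $X_n$ with $n\trianglelefteq q$. This join therefore bounds $s$ and computes $X_p$, which forces $p\trianglelefteq q$. Now apply Theorem 2. □

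## 5 Corroborability and Falsifiability

Desideratum 5 is Popper's principle that a more falsifiable hypothesis is at least as corroborable. By Lemma 1 it costs nothing on an ascending scale. We show that it restricts learning on every other scale.

### 5.1 The Cost of the Fifth Desideratum

On the scale $\mathbf 1$ desideratum 4 holds automatically, so a weak function there can violate only desideratum 5.

**Theorem 3** *There is a class $\mathcal P\in WCOR(\mathbf 1)$ such that, for every scale $R$, $\mathcal P\in COR(R)$ iff $R$ is ascending.*

**Proof**

We use disjoint blocks, each a copy of $\mathbb N$. Block $e$ is directed against programs, coded by $e$, for an indexing $G_0,G_1,\dots$, a grading $\Gamma$ and an order $\prec$. The blocks are run in parallel.

To *open* a hypothesis is to assign it the next unused index. A hypothesis may later be altered, but only at a *large* number, meaning one which exceeds the number of steps performed so far. Membership therefore remains decidable. Some indices are given a *trigger*, which is an even number of their block.

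A block proceeds in rounds $m=0,1,\dots$. Round $m$ starts from a finite variant $K_m$ of the set of even numbers, and $K_0$ is that set itself.

1. Choose an even $z_m\in K_m$. Open indices $p<q$ with $H_p=H_q=K_m$, and give $q$ the trigger $z_m$.
2. Search for $(j,D,a_m)\in\Gamma$ such that $D\subseteq K_m$, $z_m\in G_j$ and $z_0,\dots,z_{m-1}\notin G_j$. If $m>0$, require also $a_m\succ a_{m-1}$.
3. Choose distinct large even $x,y\in K_m\setminus(D\cup\{z_m\})$. Remove $x$ from $H_p$ and give $p$ the trigger $y$. Then test whether $y\in G_j$, and if not, stop work on this block.
4. If $x\in G_j$, put $L=H_p$. Otherwise add to $H_p$ a large odd $w\notin K_m$, put $L=H_p\setminus\{y\}$, and open an index $r$ with $H_r=L$ and trigger $z_m$.
5. Put $K_{m+1}=L\setminus\{z_m,y\}$.

Let $\mathcal P$ consist of all the hypotheses opened, in their final form. Each language of round $m$ contains $z_m$ and contains no trigger of an earlier round.

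*$\mathcal P\in WCOR(\mathbf 1)$:* give an unrefuted index degree $1$ on $\sigma$ if it has received a trigger within $|\sigma|$ steps and that trigger occurs in $\sigma$. Give it degree $0$ otherwise. This defines a weak corroboration function, and the winner is the least index of degree $1$.

Consider a text for a language of round $m$. Hypotheses of other blocks are refuted, those of earlier rounds are never triggered, and those of later rounds have larger indices. Within round $m$ there are three cases.

- On a text for $H_q$, either $p$ never receives a trigger or $H_p$ is refuted by $x$. So $q$ eventually wins.
- On a text for $H_p\ne H_q$, the index $p$ eventually wins.
- On a text for $H_r$, the trigger $y$ of $p$ never appears, and $H_q$ is refuted by $w$. So $r$ eventually wins.

In particular $\mathcal P\in LIM$, so $\mathcal P\in COR(R)$ for every ascending $R$.

*No other scale suffices:* suppose $\mathcal P\in COR(R)$ with $R$ not ascending. Take an indexing and an $R$-grading from Theorem 1, and consider the block directed against them. We show that every round is completed.

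In round $0$, step 2 succeeds because $K_0\in\mathcal P$. Suppose it succeeds in round $m$. The conditions on $z_0,\dots,z_m$ force $G_j$ to be a language of round $m$. If we stopped at step 3, the only such languages would be $H_p$ and $H_q$, and both contain $y$. So $y\in G_j$ and the round is completed.

As $y\notin H_r$, the language $G_j$ is $H_q$ if $x\in G_j$, and is $H_p$ otherwise. In both cases $D\subseteq L\subsetneq G_j$. By (G2) and (G3),
$$v(K_{m+1})\succeq v(L)\succ a_m.$$
A triple for $K_{m+1}$ with value $v(K_{m+1})$ therefore meets the conditions of step 2 in round $m+1$, so that search also succeeds.

Thus $a_0\prec a_1\prec\cdots$ is a recursive sequence in $R$, a contradiction. □

### 5.2 Linear Scales

Dropping desiderata 4 and 5 thus changes every type other than $LIM$. For linear scales, however, it leaves the inclusions between the types unchanged.

**Definition 7** *Let $Asc(S)$ be the set of non-empty finite strictly ascending sequences in $S$. A* simulation *of $S$ in $R$ is a recursive $F:Asc(S)\to R$ such that $F(\pi)\prec F(\rho)$ whenever $\pi$ is a proper prefix of $\rho$.*

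**Lemma 3** *For every scale $S$ there is a class $\mathcal K_S\in COR(S)$ such that, for every scale $R$ with $\mathcal K_S\in WCOR(R)$, there is a simulation of $S$ in $R$.*

**Proof**

Block $e$ consists of a point $*$ and an infinite column for each $\rho\in Asc(S)$. It is directed against programs, coded by $e$, for an indexing $G_0,G_1,\dots$, a function $c$ and an order $\prec$.

For each $\rho$ we run the following procedure. Let $\pi$ be $\rho$ without its last term. If $\pi$ is non-empty, wait for its procedure to finish and put $Z=K_\pi\setminus\{y_\pi\}$. If $\pi$ is empty, let $Z$ be the whole block, let $\sigma_\pi$ be empty, and put $F(\pi)=0$.

1. Search column $\rho$ for $x_\rho\notin\sigma_\pi^+$ such that $K_\rho=Z\setminus\{x_\rho\}$ differs from $G_j$ whenever $j\le j_\tau$ for some non-empty proper prefix $\tau$ of $\rho$. Put $K_\rho$ into $\mathcal K_S$.
2. Search for $j_\rho$ and $\sigma_\rho$ with $\sigma_\rho^+\subseteq K_\rho$, $*\in G_{j_\rho}$, $x_\rho\notin G_{j_\rho}$ and $c(j_\rho,\sigma_\rho)\succ F(\pi)$. Put $F(\rho)=c(j_\rho,\sigma_\rho)$.
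3. Choose $y_\rho\in K_\rho\setminus\sigma_\rho^+$ in column $\rho$.

*$\mathcal K_S\in COR(S)$:* within a block, $K_\tau$ omits a point of column $\rho$ iff $\rho$ is a prefix of $\tau$. So $K_\tau\subseteq K_\rho$ iff $\rho$ is a prefix of $\tau$, and listing the languages as they are produced gives a one-one indexing. The triples $(K_\rho,\emptyset,a)$, with $a$ the last term of $\rho$, form an $S$-grading. A uniformly r.e. tell-tale for $K_\rho$ is $\{y_\rho\}$ if $y_\rho$ is ever chosen, and $\emptyset$ otherwise. Theorem 1 now applies.

*The simulation:* let $e$ code a witness to $\mathcal K_S\in WCOR(R)$. Step 1 always succeeds, since infinitely many candidates give distinct languages. Whenever $j_\rho$ is found, $G_{j_\rho}$ must be some $K_\tau$ of this block with $\rho$ a prefix of $\tau$. Step 1 excludes $\tau\ne\rho$, so $G_{j_\rho}=K_\rho$.

To see that step 2 succeeds, extend $\sigma_\pi$ to a text $t$ for $K_\rho$, with eventual winner $i$. If $\pi$ is empty, we need only that the winner has positive degree. Otherwise $i>j_\pi$ by step 1, and $t$ never refutes $G_{j_\pi}=K_\pi$. So for large $n$,
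$$c(i,t_n)\succ c(j_\pi,t_n)\succeq F(\pi).$$
By induction $F$ is total, and it is a simulation. □

**Theorem 4** *For linear scales $S$ and $R$, the following are equivalent.*

1. *$COR(S)\subseteq COR(R)$.*
2. *$WCOR(S)\subseteq WCOR(R)$.*
3. *There is a simulation of $S$ in $R$.*

**Proof**

Each of 1 and 2 puts $\mathcal K_S$ in $WCOR(R)$, and so implies 3. Now let $F$ be a simulation.

(3 $\Rightarrow$ 1) We may assume that $R$ is not ascending. Since $R$ is linear, Lemma 2 shows that
$$f(a)=\max\{F(\rho)\mid\rho\in Asc(S)\text{ ends in }a\}$$
exists and is approximable from below. If $\rho$ attains this maximum and $a\prec b$, then $f(b)\succeq F(\rho b)\succ f(a)$. So $S\sqsubseteq R$.

(3 $\Rightarrow$ 2) Let $c$ be a weak limiting function on $S$. As the data are read, we maintain a list $(j_1,a_1),\dots,(j_m,a_m)$, initially empty. After reading a non-empty $\tau$, delete pairs from the end for as long as the last hypothesis is refuted. Then, if the canonical learner for $c$ outputs an index $i$ which is not last in the list, append $(i,c(i,\tau))$.

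Since $S$ is linear, an appended pair satisfies $c(i,\tau)\succeq c(j_m,\tau)\succeq a_m$, with equality throughout only if $i<j_m$. So the $a_k$ are non-decreasing, and the indices decrease wherever the $a_k$ are constant.

Label position $k$ by the value of $F$ on $a_1,\dots,a_k$ with repetitions removed. For unrefuted $j$, let $c'(j,\tau)$ be the label of the last occurrence of $j$, or $0$ if there is none. For refuted $j$ let it be $-1$. A pair whose hypothesis is unrefuted is never deleted, and neither is any pair before it. Hence $c'$ satisfies desideratum 6 and is a weak corroboration function on $R$.

On any text for a member of the class, the eventual winner for $c$ is eventually always last in the list. Every other listed index has a smaller label, or has the same label and is larger. So the same index wins for $c'$. □

**Corollary 6** *For every scale $R$, $WCOR(R)=LIM$ iff $R$ is ascending.*

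**Proof**

A simulation of $\omega$ in $R$ makes $R$ ascending. Apply Lemmas 1 and 3. □

## 6 Examples

**Example 1** *Let $P$ be the disjoint union of the chains $\mathbf 1,\mathbf 2,\mathbf 3,\dots$, with members of different chains incomparable.*

A linear scale $S$ with $S\sqsubseteq P$ must be finite, and then $P\not\sqsubseteq S$. By Theorem 2, $COR(P)$ is not the type of any linear scale.

We have $P\sqsubseteq\omega^*$ and $\omega^*\not\sqsubseteq P$, so $COR(P)\subsetneq COR(\omega^*)$. Yet $\omega^*$ can be simulated in $P$. An ascending sequence which starts at the $n$th element from the top has at most $n$ terms, and can be sent up the chain $\mathbf n$. So simulation does not characterise inclusion for partial orders.

**Example 2** *The types $COR(1+P)$ and $COR(\omega^*)$ are incomparable.*

There is no strictly increasing map from $\omega^*$ to $1+P$, which has no infinite chain. There is none in the other direction, because the least element of $1+P$ has arbitrarily long chains above it.

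**Example 3** *An infinite ascending chain does not guarantee full power.*

Tennenbaum constructed a recursive linear order of type $\omega+\omega^*$ with no recursive infinite ascending or descending sequence (see [Ro82, Chapter 16]). By Corollary 2 its type is smaller than $LIM$. The usual presentation of the same order is ascending, and gives all of $LIM$.

## 7 Corroboration and Mind Change Counters

Apart from [Wa99], the closest work concerns counting mind changes. Freivalds and Smith [FS93] used constructive ordinals as counters, and Ambainis [Am95] showed that their power depends on the notations chosen. More general ordered counters, including orders which merely lack *recursive* infinite descending sequences, are studied in [AFS99, SSV04]. Our Definitions 4 and 7 follow that line of thought.

A scale is nevertheless a different resource from a counter. It does not bound mind changes: the class of all finite languages lies in $COR(\mathbf 1)$, although every learner for it changes its mind infinitely often on some text for $\mathbb N$. Moreover, a counter follows a single chain, so a simulation suffices to replace one counter by another. Corroborability assigns degrees to the whole hypothesis space at once, and Example 1 shows that a simulation is then not enough.

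The device of waiting for a commitment and then adding a sublanguage which contains the evidence comes from the separation of $CONSERV$ from $LIM$ [An80, ZL95]. In our terms that separation is the single case $COR(\mathbf 1)\ne COR(\omega)$. The approximations in Definition 6 are the analogue for partial orders of limitwise monotonic functions (see [KNS97]).

Finally, Baltag, Gierasimczuk and Smets [BGS16] show that learning by a fixed plausibility order may require an order which is not well-founded. That obstruction does not involve computability, whereas ours depends on it. If $c$ need not be recursive, the construction in Theorem 1, applied to the triples $(i,T_i,1)$, learns any countable class with tell-tales using one positive degree.

## 8 Conclusions and Future Work

We have determined how the power of learning with corroboration depends on the scale. Ascending scales give all of $LIM$. The other types are ordered exactly as their scales are ordered by $\sqsubseteq$, with conservative learning at the bottom and no maximal member. Popper's link between corroborability and falsifiability restricts learning precisely on the scales which are not ascending.

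Three variants remain open. The first is the comparison of the types $WCOR(S)$ when the scales are not linear. The second concerns Watson's *natural* corroboration functions, which depend only on the set of data; the functions built in Theorem 1 also use the length of the input. The third is class-comprising learning, where the proof of Theorem 2 fails because $G_{j_a}$ need not belong to the class.
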